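# The Sharp Limit of Auditing an Opaque Ranking Without Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor of a hiring or lending system often sees one ranked list and cannot run the system. We determine how much direct use of a protected attribute such a list can conceal. Call an individual *affected* if changing only their protected attribute would change their position. Suppose that both values of a binary attribute have probability at least $\eta$ given the other features. Suppose also that the observed list is reproduced by a model class whose pairwise comparisons have VC dimension $D$. The true ranker may sort by arbitrary individual scores. We prove that at most $(2+o(1))D/\eta$ affected individuals can go undetected, however long the list is, and that the constant 2 is optimal.

The upper bound comes from Heron, an audit that returns a finite-sample confidence interval for the number of affected individuals. It needs no model of the protected attribute, and it extends to continuous and intersectional attributes, again with an optimal constant.

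We also show that one list determines the output of a $D$-dimensional ranker on all counterfactual cohorts, up to $\Theta(D/\eta^2)$ individuals. Finally, we obtain the minimax sample size and noise tolerance of the audit. For a fixed class, percentile shifts of order $n^{-2}$ are detectable.

## 1 INTRODUCTION

Regulators who examine a ranking system rarely get to run it. They receive a list of $n$ people with task-relevant features $X$ and protected attributes $Z$. Ferrara, Abrate, Vitale, and Bonchi [7] ask whether this suffices to tell if the order $R$ is driven by $Z$. Their method, Condor, tests

$$H_0: Z\perp\!\!\!\perp R\mid X$$

with a kernel statistic, calibrated by resampling $Z$ from a fitted model of $P(Z\mid X)$. Three difficulties remain. The level of the test is guaranteed only if that model is right. The effect size is not comparable across datasets. A passed audit says nothing about how much discrimination was missed.

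In this paper, we address all three by estimating the number $K$ of affected individuals. Our contributions are:

**(1) The Heron method.** Assuming only overlap, we give a confidence interval for $K$ that is valid for every ranker that sorts by individual scores. It yields a test that is valid under every form of $H_0$. If a class of dimension $D$ reproduces the observed list, the test detects $K>(2+o(1))D/\eta$, where $o(1)\to0$ as $D\to\infty$, uniformly in $n$. The auditor can check this condition on the data (§4).

**(2) Causal interpretation.** A passed audit becomes a bound on the number of people whose position depends on their attribute. If the ranker belongs to the class, we also reconstruct the attribute-blind ranking with the optimal error $\Theta(D/\eta^2)$ (§5).

**(3) Optimality.** No test improves the threshold $2D/\eta$ for all classes. A class of blind models supports a bounded certificate if and only if its dimension is finite (§6).

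**(4) Sample complexity.** Suppose that a fraction $\pi$ of the population is displaced by at least $\beta$ on the percentile scale. The minimax sample size for detection is

$$\Theta\Big(\frac{D}{\eta\pi}+\sqrt{\frac{D}{\eta\pi\beta}}\Big).$$

The largest noise level that can always be tolerated is $\Theta(\eta\pi\beta)$ in Kendall distance (§7).

The paper is theoretical and reports no experiments.

## 2 RELATED WORK

**Tests of conditional independence.** Without restrictions on the null, no valid test has nontrivial power when $X$ is continuous [16]. Finite-sample tests therefore assume a known or accurately estimated $P(Z\mid X)$ [4, 5, 15], or a shape constraint [10]. We assume only a lower bound on $P(Z\mid X)$. Calibration by such a bound is the principle of sensitivity analysis [14]. It also underlies one-run privacy audits, which count correct guesses of hidden bits [18]. We add an upper confidence bound on the effect and a sharp power analysis.

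**Counting affected units.** Galhotra et al. [8] measure discrimination by flipping the protected attribute, which requires queries. Without queries, Caughey et al. [6] give lower confidence limits on the number of affected units in randomized experiments. Kallus [12] gives identification bounds on the fraction harmed, with asymptotic inference at the scale $n^{-1/2}$, that is, $\sqrt n$ individuals. Our additive error does not grow with $n$.

**Black-box auditing.** Yan and Zhang [21] audit a model from a known class by querying it. Yan et al. [20] compute linear scores with hidden group bonuses that explain a given ranking. A fair-looking surrogate can conceal an unfair system [2]. Our results quantify how much it can conceal when it reproduces an entire list.

**Leave-one-out prediction.** Our tools come from learning theory. We use the one-inclusion graph of Haussler, Littlestone, and Warmuth [9], and the pairing of forward and reverse martingales of Aden-Ali et al. [1]. Lemma 1 adapts a basis-counting argument of Pabbaraju [13] to permutations. Lemma 2 is the classical support-vector argument [19].

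## 3 PRELIMINARIES

Until §7, all probabilities are conditional on the feature matrix $\mathbf X$. The attributes $\mathbf Z=(Z_1,\dots,Z_n)$ are independent, with unknown laws $P_i$ on a measurable space $\mathcal Z$. This holds under i.i.d. sampling. As in conditional randomization tests, $H_0$ means that the whole permutation $R$ is independent of $\mathbf Z$.

**Definition 1 (Overlap).** The auditor knows measures $\nu_i\le P_i$. In the *binary case*, $\mathcal Z=\{0,1\}$ and $\nu_i(0)=\nu_i(1)=\eta\in(0,1/2]$, and we set $\kappa=1$. In the *general case*, $\mathcal Z$ and the $\nu_i$ are arbitrary, and we set $\kappa=2$.

**Definition 2 (Scoring ranker and influence).** A *scoring ranker* sorts by decreasing $s_i(Z_i)$, with ties going to the smaller index. The measurable functions $s_i:\mathcal Z\to\mathbb R$ may depend on all of $\mathbf X$. They may also be random, jointly independently of $\mathbf Z$. Its *influence* is $W=\sum_i w_i$, where

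$$w_i=\nu_i\{z:\text{changing only }Z_i\text{ to }z\text{ changes the position of }i\}.$$

In the binary case, $W=\eta K$.

A *profile* is a pair $(i,z)$. A *list* is an ordered sequence of profiles of distinct individuals. We write $L$ for the observed list.

**Definition 3 (Model class).** A *class* $\mathcal F$ is a set of strict total orders on profiles. It *reproduces* a list if one of its members agrees with that list. Its *dimension* $D$ is the largest number of pairs, among the profiles of a single assignment $\mathbf z\in\mathcal Z^n$, that $\mathcal F$ *shatters*, i.e., orients in every possible way. The class is *blind* if its comparisons between individuals ignore their attributes.

Scoring functions define such orders by breaking ties by index. Linear scores $\langle\theta,\phi(x,z)\rangle$ with $\theta\in\mathbb R^p$ have $D\le p$. ReLU networks of fixed depth with $p$ weights have $D=O(p\log p)$ [3].

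**Definition 4 (Insertion rule).** An *insertion rule* takes a list and a new profile and returns a slot of the list. It *errs* on a member of a list if deleting and reinserting that member changes the list. We write $d(L)$ for the largest number of errors in any sublist of $L$.

Classes and rules may depend on $\mathbf X$, but are chosen before $\mathbf Z$ and $R$ are seen. For infinite $\mathcal Z$, we assume that rules, and the sets of orders that a class induces, depend measurably on the attributes.

## 4 HERON

We now present Heron (*HEld-out ReinsertiON*).

**Intuition.** Remove a person from the list and predict their exact slot for each value of their attribute. Only one of these predictions can be checked. By overlap, however, any of them might have been the one checked. Few visible mistakes therefore imply few counterfactual mistakes, and the predictions can replace queries to the ranker.

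**Formalization.** Algorithm 1 makes the predictions in random order, so that each uses only the attributes of earlier individuals.

> **Algorithm 1: Heron**
>
> **Input:** list $L$, measures $\nu_i$, an insertion rule, $\varepsilon\in(0,1/2]$, $\alpha\in(0,1)$.
>
> **Output:** an interval $[\underline W,\overline W]$.
>
> **Step 1: Hold out.** Give the individuals independent uniform arrival times in $[0,1]$. Hold out those who arrive after $1-\varepsilon$.
>
> **Step 2: Reinsert.** For each held-out $i$, let $L_i$ be the sublist of earlier arrivals. Let $Y_i$ be the slot of $L_i$ that $i$ occupies in $L$. Let $\hat y_i(z)$ be the slot of $L_i$ that the rule gives to $(i,z)$. Set $M_i=\mathbf 1\{\hat y_i(Z_i)\ne Y_i\}$.
>
> **Step 3: Estimate.** In the general case, set $Q_i=\nu_i\{z:\hat y_i(z)\ne Y_i\}$ and $B_i^-=B_i^+=1$. In the binary case, set $B_i^-=\mathbf 1\{\hat y_i(0)\ne\hat y_i(1)\}$, $B_i^+=1-B_i^-$, and $Q_i=\eta B_i^-$. Summing over held-out individuals, let $Q=\sum Q_i$ and $M^\pm=\sum B_i^\pm M_i$.
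>
> **Step 4: Return.** With $\ell=\log(4/\alpha)$ and $h=\ell/\varepsilon$,
> $$\underline W=\frac{[\,Q-(1+\varepsilon)(M^-+h)-h\,]_+}{\varepsilon(1+\varepsilon)},\qquad \overline W=\frac{(1+\varepsilon)[\,Q+(1+\varepsilon)(M^++h)+3h\,]}{\varepsilon(1-\varepsilon)^2}.$$

### 4.1 Characterization

The following is our main guarantee. Its proof is in the Appendix.

**Theorem 1 (Coverage and resolution).** *Assume overlap, and let $\rho=(1+\varepsilon)/(1-\varepsilon)$. For every insertion rule:*

*(a) Coverage. For every scoring ranker, $\mathbb P(\underline W\le W\le\overline W)\ge1-\alpha$.*

*(b) Validity. For every ranking mechanism satisfying $H_0$, $\mathbb P(\underline W>0)\le\alpha$.*

*(c) Resolution. For every list $L$, with probability at least $1-\alpha$ over the arrival times,*

$$\overline W\le\rho^3\big(\underline W+\kappa\, d(L)+8\ell/\varepsilon^2\big).$$

*Moreover, every class of dimension $D$ has a rule with $d(L)\le2D$ on all the lists that it reproduces.*

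### 4.2 Statistical Calibration

Heron rejects $H_0$ when $\underline W>0$. A poorly chosen class can widen the interval but cannot invalidate it. For a class of dimension $D\ge1$, take $\varepsilon=\min\{1/2,(\ell/D)^{1/3}\}$. The detection threshold is then

$$T:=\rho^3\big(2\kappa D+8\ell/\varepsilon^2\big)=2\kappa D+O\big(D^{2/3}\ell^{1/3}+\ell\big).\tag{1}$$

If a fitted model satisfies $P_i\ge\lambda\widehat P_i$, one may take $\nu_i=\lambda\widehat P_i$. Thus a constant-factor bound for each individual suffices. The general error bound for conditional randomization instead involves the total variation error over the whole cohort [4].

### 4.3 Computational Complexity

For finite $\mathcal Z$, Heron calls the rule $\varepsilon n|\mathcal Z|$ times on average. For linear scores in $\mathbb R^p$, Lemma 2 attains $d(L)\le2p$ by a convex quadratic program with $p$ variables and at most $n^2$ constraints. The audit then runs in polynomial time. The rule for an arbitrary class (Lemma 1) need not be efficient.

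## 5 CAUSAL INTERPRETATION

The diagnostic matrix of [7] reads the absence of an arrow $Z\to R$ from a conditional independence. That step needs faithfulness, and a test that fails to reject does not establish independence. Theorem 1 gives a quantitative substitute.

**Corollary 1.** *Run Heron with the rule of Lemma 1 for a class $\mathcal F$ of dimension $D$. For every scoring ranker, with probability at least $1-2\alpha$, all of the following hold:*

*(I) If Heron rejects, then $Z$ acts directly on $R$, and $W\ge\underline W>0$.*

*(II) If Heron accepts and $\mathcal F$ reproduces $L$, then $W\le T$.*

*(III) If $\mathcal F$ is blind and reproduces $L$, then $W\le T$.*

**Proof.** Cases (I) and (II) follow from parts (a) and (c) of Theorem 1. In case (III), the rule ignores attributes, so each $\hat y_i$ is constant. Then $Q=0$ in the binary case and $Q\le M^-$ in the general case. Hence $\underline W=0$, and (II) applies. □

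These statements concern direct influence with the features held fixed. They do not cover influence mediated by $X$.

**Connection to prescriptive auditing.** Ferrara et al. propose correcting a ranking after the audit. A natural target is the list that the ranker would produce if everyone had $Z=0$, since that list satisfies $H_0$. We recover it together with every other counterfactual list. Let $\mathrm{dist}(f,g)$ be the size of the smallest set of individuals whose removal makes $f$ and $g$ give the same list for every $\mathbf z$.

Our lower bounds use the following device. A *gate* is a pair of individuals $a,b$ with bits $\chi_a,\chi_b$ and scores $3-2\chi_a$ and $2\chi_b$. Offsets keep each gate apart from all other individuals. The gate *swaps*, meaning that $b$ precedes $a$, exactly when $\chi_a=\chi_b=1$. So changing one member's bit moves that member exactly when the other bit is 1.

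**Theorem 2 (Reconstruction).** *Consider the binary case.*

*(a) If the ranker is a member $g$ of a class of dimension $D$, there is an estimator $\hat f$, computed from $L$, with $\mathbb E\,\mathrm{dist}(\hat f,g)\le2D(\eta^{-2}-1)$.*

*(b) For $n\ge2D/\eta^2$, there is a class of dimension at most $D$ on which every estimator has worst-case expected error at least $D/(8\eta^2)$, even for the single assignment $\mathbf z=\mathbf 0$.*

**Proof.** (a) We use the following theorem [9]. If a set of binary vectors has VC dimension at most $D$, the graph joining vectors at Hamming distance one has an orientation with all out-degrees at most $D$.

Apply it, for each $\mathbf z$, to the comparison vectors of the reproduced lists. The edges are swaps of adjacent individuals. This gives a *swap rule*: when the order of one adjacent pair is hidden, return the only reproduced completion, or the head of the edge if there are two. If there is none, answer arbitrarily. On a reproduced list, this rule errs on at most $D$ adjacent pairs.

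Let $L(\mathbf z)$ be the list given by $g$. Let $E_i(\mathbf z)$ indicate that the rule of Lemma 1 errs on $i$ in $L(\mathbf z)$. Let $E_{ij}(\mathbf z)$ indicate that $i,j$ are adjacent in $L(\mathbf z)$ and the swap rule errs on them. For every $\mathbf z$,

$$\sum_iE_i(\mathbf z)\le2D,\qquad\sum_{i<j}E_{ij}(\mathbf z)\le D.$$

Write $\bar i=(i,1-Z_i)$. Let $\mathbf Z^i$ and $\mathbf Z^{ij}$ denote $\mathbf Z$ with the indicated coordinates flipped. To compare $\bar i$ with the observed profiles, insert it into $L-i$. To compare $\bar i$ with $\bar j$, look at the slots of $L-i-j$ that these insertions imply. If the slots differ, they determine the order. Otherwise, use the swap rule for $\mathbf Z^{ij}$.

Remove every $i$ with $E_i(\mathbf Z^i)=1$, and one member of every pair with $E_{ij}(\mathbf Z^{ij})=1$. All remaining predictions are correct. Flipping one coordinate multiplies the probability of an assignment by at most $\Gamma=(1-\eta)/\eta$. The expected number of removals is therefore at most

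$$2D\Gamma+D\Gamma^2=D(\eta^{-2}-1).$$

Let $\hat f$ be a member of the class that agrees with the predictions after the fewest removals. It needs no more removals than $g$ does, so $\mathrm{dist}(\hat f,g)$ is at most twice the number removed above.

(b) Form $D$ groups of $m=\lfloor\eta^{-2}\rfloor\ge\frac45\eta^{-2}$ gates, and fix everyone else at the bottom. Let $P_i(0)=\eta$. Each group has an unknown bit. Its members have $\chi_i=1-Z_i$ if that bit is 1, and $\chi_i=0$ otherwise. The class has $2^D$ members, so its dimension is at most $D$.

Draw the bits uniformly. With probability $(1-\eta^2)^m\ge(3/4)^4$, no gate of a given group has attributes $(0,0)$. Its bit is then independent of the data, and any estimate of $L(\mathbf 0)$ misorders $m/2$ of its gates on average. Each misordered gate needs its own removal. The expected error is at least $(3/4)^4Dm/2\ge D/(8\eta^2)$. □

## 6 LIMITS OF ANY AUDIT

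A *level-$\alpha$ test* is any randomized function of $(\mathbf X,\mathbf Z,R)$ that rejects with probability at most $\alpha$ whenever $H_0$ and overlap hold.

**Theorem 3 (Lower bounds).**

*(a) The constant in (1) is optimal. Fix $\delta\in(0,1)$. Consider either the binary case with any fixed $\eta$, or the general case with $P_i=\nu_i$ uniform on a fixed set of $q\ge3/\delta$ values. For all large $D$, and all $n$ large in terms of $D$, there is a blind class of dimension at most $D$ with the following property. For every level-$\alpha$ test, there are a scoring ranker and laws $P_i\ge\nu_i$ such that, with probability at least $1-\alpha-\delta$, the class reproduces $L$, the test accepts, and $W\ge(1-\delta)2\kappa D$.*

*(b) Linear rankers. In the binary case, for all $p$ and $k<n$, there are features in $\mathbb R^p$ such that every level-$\alpha$ test has power at most $\alpha+\mathbb P(\mathrm{Bin}(k,\eta)\ge p/2)$ against some linear ranker with $K\ge k$.*

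*(c) Finite dimension is necessary. In the binary case, let a class of blind scoring functions have unbounded dimension over cohorts. For every $k$, there are a cohort and a random scoring ranker such that $H_0$ holds, the class always reproduces $L$, and always $K\ge k$.*

Thus the worst-case threshold for linear rankers lies between $(\frac12-o(1))p/\eta$ and $(2+o(1))p/\eta$.

**Proof.** (a) Let $\gamma=\eta$ in the binary case and $\gamma=1/q$ otherwise. Form $m=\lfloor(1-\delta/3)D/\gamma^2\rfloor$ gates, and fix everyone else at the bottom. The class consists of the blind orders in which at most $D$ gates are swapped. Its dimension is at most $D$.

Draw independent uniform values $\zeta_i\in\mathcal Z$, and set $\chi_i=\mathbf 1\{Z_i=\zeta_i\}$. In the binary case, let $P_i(\zeta_i)=\eta$. Averaged over $\zeta$, the $Z_i$ are independent and uniform, and the $\chi_i$ are independent Bernoulli$(\gamma)$ variables independent of $\mathbf Z$. The averaged law satisfies $H_0$ and overlap, so the test accepts with probability at least $1-\alpha$.

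The number of swaps is $\mathrm{Bin}(m,\gamma^2)$. For either member $a$ of a gate, with partner $b$,

$$w_a=\eta\chi_b\quad\text{(binary)},\qquad w_a=\chi_b\big(\chi_a(1-\gamma)+(1-\chi_a)\gamma\big)\quad\text{(general)}.$$

Hence $\mathbb EW$ equals $2m\gamma^2$ and $4m\gamma^2(1-\gamma)$, respectively. By the law of large numbers, for large $D$ there are at most $D$ swaps and $W\ge(1-\delta)2\kappa D$, with probability at least $1-\delta$. Some fixed $\zeta$ does as well as the average.

(b) Let $x_i=\Lambda^i(1,i,\dots,i^{p-1})$ for $i\le k$, let $x_i=0$ for $i>k$, and let $\phi(x,z)=(2z-1)x$. For $J\subseteq[k]$ with $|J|<p/2$, let $\theta_J$ be the coefficient vector of

$$\prod_{j\in J}\big((t-j)^2-\tfrac14\big).$$

Among the integers, this polynomial is negative on $J$ and positive elsewhere. For large $\Lambda$, the absolute scores increase with $i\le k$ for every such $J$. The ranking is then a fixed function of the signs $y_i=(2Z_i-1)(-1)^{\mathbf 1\{i\in J\}}$. Every $i\le k$ is affected, because changing $Z_i$ moves it past individual $n$.

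Let the $Z_i$ be fair coins, and put each $i\le k$ in $J$ independently with probability $\eta$. Then $y$ is uniform. Given $y$, the $Z_i$ are independent, with $\mathbb P(2Z_i-1=y_i)=1-\eta$ for $i\le k$. Ranking by $y$ therefore gives a mixture of null laws. Replacing $J$ by $\emptyset$ when $|J|\ge p/2$ gives a mixture of linear rankers, and changes the law by at most $\mathbb P(|J|\ge p/2)$ in total variation.

(c) Let $t=16k$. By Lemma 3(a), the class shatters arbitrarily long sequences of disjoint pairs. Color each subsequence of $t$ pairs by the set of orders that the class induces on its $2t$ labeled points. By Ramsey's theorem, there are $2t$ pairs whose subsequences of length $t$ all have the same color. Name them, in sequence,

$$(a_1^0,b_1^0),\ (a_1^1,b_1^1),\ \dots,\ (a_t^0,b_t^0),\ (a_t^1,b_t^1).$$

Choose a model $f$ with $a_i^0\succ b_i^0$ and $b_i^1\succ a_i^1$ for all $i$. For $\tau\in\{0,1\}^t$, let $o_\tau$ be the order that $f$ induces on $(a_i^{\tau_i},b_i^{\tau_i})_{i\le t}$. Since the colors agree, the class reproduces every $o_\tau$ on the single cohort $(a_i,b_i):=(a_i^0,b_i^0)$.

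Call $i$ *local* if its four points are consecutive under $f$ among the $4t$ points. If at least $t/2$ indices are local, keep only their pairs. Then $\tau_i$ merely moves $a_i$ across $b_i$.

Otherwise, consider a nonlocal $i$. The intervals spanned by $\{a_i^0,a_i^1\}$ and $\{b_i^0,b_i^1\}$ intersect, by the choice of $f$. So a point with another index, its *witness*, lies between $c_i^0$ and $c_i^1$ for some $c_i\in\{a_i,b_i\}$. Independently, leave each $\tau_j$ free with probability $1/2$, and otherwise freeze it at a uniform bit. Call a nonlocal $i$ *good* if $\tau_i$ is free and its witness is selected by a frozen bit. This has probability $1/8$, so some outcome has at least $t/16$ good indices. Keep the frozen pairs and the individuals $c_i$ with $i$ good.

In both cases we obtain at least $k$ movers. Each has two scores, selected by its own bit $\tau_i$ and separated by an individual with a fixed score. The class reproduces every resulting list. Let $\tau_i$ be the mover's attribute plus an independent secret fair bit, modulo 2. Then $K\ge k$, and the ranking is independent of $\mathbf Z$. □

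The restriction to scoring rankers in Theorem 1(a) cannot simply be dropped. A mechanism could choose between a list and its reverse by the parity of $\mathbf Z$ plus a secret bit. It would satisfy $H_0$ while affecting at least $n-1$ individuals.

## 7 SAMPLE COMPLEXITY AND NOISE

We now take the population viewpoint of [7]. Let $(X_i,Z_i,U_i)$ be i.i.d., with $Z$ binary and $\eta\le\mathbb P(Z=1\mid X)\le1-\eta$. The variable $U$ is unobserved and independent of $Z$ given $X$. Individuals are sorted by $S_i=s(X_i,Z_i,U_i)$, which has a continuous distribution function $F$.

The ranker is *$(\pi,\beta)$-biased* if

$$\mathbb P\big(|F(s(X,1,U))-F(s(X,0,U))|\ge\beta\big)\ge\pi.$$

It is *$\sigma$-close* to a class $\mathcal F$ of functions of $(x,z)$ if some $f\in\mathcal F$ disagrees with it on the order of individuals 1 and 2 with probability at most $\sigma$. The dimension of $\mathcal F$ now means its largest dimension over cohorts.

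**Theorem 4 (Minimax sample size).** *There are universal constants $c,C>0$ with the following property. Let $D\ge16$, let $\eta,\pi,\beta\in(0,1/2]$, and set*

$$n^*=\frac{D}{\eta\pi}+\sqrt{\frac{D}{\eta\pi\beta}}.$$

*(a) If $n\ge Cn^*$, every class of dimension at most $D$ has a level-$0.05$ test with power at least $0.9$ against all $(\pi,\beta)$-biased rankers that are $c\eta\pi\beta$-close to it.*

*(b) Some $(\pi,\beta)$-biased ranker is $8\eta\pi\beta$-close to a single known model, yet no test has power above its level against it, for any $n$.*

*(c) There is a class of at most dimension $D$, consisting of $(\pi,\beta)$-biased rankers, such that for $n\le cn^*$ every level-$0.05$ test has power at most $0.2$ against one of its members.*

For fixed $\eta$ and $\pi$, and $n$ above a constant multiple of $D$, the minimax detectable displacement of a noiseless ranker is thus $\beta\asymp D/n^2$.

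**Proof.** (a) Set $m=\min\{n,\lfloor1/\beta\rfloor+1\}$ and $\lambda=(m-1)\beta$, so that $\frac12\min(1,n\beta)\le\lambda\le1$. Form as many batches of $m$ consecutive indices as possible. They contain $n'\ge n/2$ individuals, and we discard the rest. Sort by batch, keeping the observed order within each batch. The result is the output of a scoring ranker, and it satisfies $H_0$ whenever $R$ does. Put $\mu=n'\pi\lambda$. For $C\ge1$, we have $\eta\mu\ge CD/4$.

*Many individuals are affected.* Mark the individuals whose displacement is at least $\beta$, thinning independently so that the marking probability is exactly $\pi$. The variables $V_i=F(S_i)$ are uniform. For marked $i$, let $J_i$ be the open interval of length $\beta$ that starts at $V_i$ and points toward its counterfactual percentile. Let $K'$ count the marked $i$ for which $V_j\in J_i$ for some batch-mate $j$. All of them are affected in the batched list, and

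$$\mathbb EK'=n'\pi\big(1-(1-\beta)^{m-1}\big)\ge\mu/2.$$

Deleting $j$ lowers $K'$ by an amount between $0$ and $G_j+N_j$. Here $G_j$ indicates that $j$ is counted, and $N_j$ is the number of marked batch-mates $i$ with $V_j\in J_i$. We have $\mathbb EG_j\le\pi\lambda$. Given $V_j$, the variable $N_j$ is binomial with $m-1$ trials. Its success probability is at most $2\beta$ and has mean $\pi\beta$. Thus $\mathbb EN_j^2\le\pi\lambda(1+2\lambda)\le3\pi\lambda$. The Efron–Stein inequality gives

$$\operatorname{Var}K'\le\sum_j\mathbb E(G_j+N_j)^2\le8\mu.$$

Hence $W\ge\eta\mu/4$ with probability at least $1-128/\mu$.

*Few exceptions are needed.* The close model misorders at most $n'(m-1)c\eta\pi\beta/2=c\eta\mu/2$ pairs within batches, on average. With probability at least $0.99$, it misorders at most $k=\lfloor50c\eta\mu\rfloor$. Let $\mathcal G$ consist of the orders that sort by batch and then by a member of $\mathcal F$. Its dimension is at most $D$. On the event just described, the batched list is reproduced by the class $\mathcal G^{(k)}$ of Lemma 3(b), whose dimension is at most $24(D+k)$.

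*Conclusion.* Run Heron for $\mathcal G^{(k)}$ with $\varepsilon=1/2$ and $\alpha=0.01$. Its threshold is at most $27\big(48(D+k)+32\log400\big)$. This is below $\eta\mu/4$ when $c$ is small and $C$ is large. By Theorem 1, the power is at least $0.97-128/\mu\ge0.9$.

(b) Let $X=(j,u)$ be uniform on $[G]\times[0,1]$, where $G=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$. Let $Z$ be an independent fair coin. Call $j$ the *block*, and call an individual *active* if $u\ge1-\pi$. The score is $3j+uy$. Inactive individuals have $y=1$, and active ones have $y=(2Z-1)\xi$ for a sign $\xi$.

Changing the attribute of an active individual moves it past everyone in its block with smaller $u$. These have mass $u/G\ge\beta$. So the ranker is $(\pi,\beta)$-biased for any choice of the signs.

Let $\mathbb P_\gamma$ be the law of the data when the $\xi_i$ are independent hidden signs, equal to $-1$ with probability $\gamma\in[\eta,1/2]$. We claim that no test has power above its level against $\mathbb P_\gamma$.

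Cut $[1-\pi,1]$ into $N$ equal cells, and give each cell an independent fair sign. For an active individual, let $y$ be the sign of its cell, and let $\mathbb P(2Z-1=y\mid X)=1-\gamma$. Each choice of cell signs gives an i.i.d. null law with overlap. Their mixture agrees with $\mathbb P_\gamma$ unless two individuals share a cell. That has probability at most $n^2/N$, and letting $N\to\infty$ proves the claim.

For $\gamma=\eta$, the model $\xi\equiv1$ misorders a pair only if they share a block and one of them is active with $\xi=-1$. This has probability at most $2\pi\eta/G\le8\eta\pi\beta$.

(c) We replace the hidden signs by a hash of the features, in the spirit of the leftover hash lemma [11]. Let $q$ be the power of two in $(1/(2\eta),1/\eta]$. Cut $[1-\pi,1]$ into equal cells labeled by $(v,t)\in\mathbb F_q^D\times\mathbb F_q$. For $\theta\in\mathbb F_q^D$, set $\xi=-1$ exactly when $\langle\theta,v\rangle=t$.

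A comparison across blocks is constant. A comparison within a block depends on $\theta$ only through the equation of the cell containing the larger $u$. If some comparisons are shattered, their equations can all be satisfied, and each can be violated alone. Subtracting these solutions shows that their vectors $v$ are linearly independent. So the dimension is at most $D$.

The ranking uses $\xi_i$ only for $i\in I$, the set of active individuals who share a block with someone. We have $\mathbb E|I|\le4\pi n\min(1,n\beta)$. Condition on the blocks and on who is active. The labels $(v_i,t_i)_{i\in I}$ are then independent and uniform.

Let $P$ be the law of $(\xi_i)_{i\in I}$ under $\mathbb P_{1/q}$. Let $P'$ be its law for uniform $\theta$, given the labels. For each sign pattern $e$, the number $P'(e)$ is an average of $q^D$ indicators of mean $P(e)$. They are pairwise independent over the labels, because $(\langle\theta,v\rangle-t,\langle\theta',v\rangle-t)$ is uniform on $\mathbb F_q^2$ for $\theta\ne\theta'$. Whenever $P(e)\ge q^{-D/2}$, it follows that

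$$\mathbb E\big(P(e)-P'(e)\big)_+\le\sqrt{P(e)q^{-D}}\le q^{-D/4}P(e).$$

The entropy of $P$ is at most $|I|(1+\log q)/q\le2.5|I|(\log q)/q$. By Markov's inequality applied to $-\log P(e)$, the remaining patterns have $P$-mass at most $5|I|/(qD)$.

For $c\le1/2$, the condition $n\le cn^*$ gives $\eta\pi n\min(1,n\beta)\le2cD$. So the mixture over $\theta$ is within total variation distance

$$q^{-D/4}+\frac{5\,\mathbb E|I|}{qD}\le\frac1{16}+80c$$

of $\mathbb P_{1/q}$. By the claim in (b), the average power is at most $0.05+1/16+80c$, which is below $0.2$ for $c\le10^{-3}$. □

## 8 CONCLUSIONS

A single opaque ranking supports a two-sided guarantee on direct discrimination. Under overlap, the number of affected individuals that a reproduced list can hide depends on the dimension of the reproducing class and not on the size of the cohort. For a binary attribute, its worst-case value is $(2+o(1))D/\eta$.

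Three questions remain open. The threshold for linear rankers is determined only within a factor of four. We do not know whether the $D^{2/3}$ term in (1) is necessary. Finally, Theorem 2 recovers a blind list up to a bounded number of individuals, but does not make the estimate itself exactly independent of $\mathbf Z$.

## A APPENDIX

**Proof of Theorem 1.** We use $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$ and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$.

*Coverage.* Condition on the score functions. For held-out $i$, let $y_i(z)$ be the slot of $L_i$ that the true ranker gives to $(i,z)$, so that $Y_i=y_i(Z_i)$. Define

$$A_i=\nu_i\{z:y_i(z)\ne Y_i\},\qquad C_i=\nu_i\{z:\hat y_i(z)\ne y_i(z)\},\qquad A=\sum A_i.$$

We claim that

$$Q_i-B_i^-C_i\le A_i\le Q_i+B_i^+C_i.\tag{2}$$

In the general case, the sets defining $Q_i$ and $A_i$ differ only where $\hat y_i\ne y_i$. In the binary case, $A_i=\eta\mathbf 1\{y_i(0)\ne y_i(1)\}$. Then $A_i\ne Q_i$ forces $\hat y_i\ne y_i$, and hence $C_i\ge\eta$. Moreover, $Q_i>A_i$ requires $B_i^-=1$, and $Q_i<A_i$ requires $B_i^+=1$. This proves (2).

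Fix the arrival times and reveal the attributes in order of arrival. Since the ranker sorts by individual scores, $L_i$, $y_i$, $\hat y_i$, $C_i$, and $B_i^\pm$ are all determined before $Z_i$ is revealed. By overlap,

$$\mathbb P(M_i=1\mid\text{past})=P_i\{\hat y_i\ne y_i\}\ge C_i.$$

Consequently, $\exp\big((1-e^{-\varepsilon})\sum B_i^\pm C_i-\varepsilon M^\pm\big)$ has mean at most one, for either sign. By Markov's inequality, each of the two bounds

$$\sum B_i^\pm C_i\le(1+\varepsilon)(M^\pm+h)\tag{3}$$

fails with probability at most $e^{-\ell}=\alpha/4$.

Now fix $\mathbf Z$ instead, and let the arrival times be random. A change of slot in a sublist implies a change of position in $L$, so $A_i\le w_i\le1$. Individuals are held out independently with probability $\varepsilon$. Therefore $\mathbb Ee^{\varepsilon A}\le\exp(\varepsilon(e^\varepsilon-1)W)$, and outside an event of probability $\alpha/4$,

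$$A\le\varepsilon(1+\varepsilon)W+h.\tag{4}$$

Let $\omega_i$ indicate that $i$ is held out and its neighbors in $L$ are not. An individual cannot change position without passing a neighbor. So $A_i=w_i$ when $\omega_i=1$, and $A\ge\sum_iw_i\omega_i$. We have $\mathbb E\omega_i\ge\varepsilon(1-\varepsilon)^2$, and the $\omega_i$ are independent within each residue class of positions modulo 3. Hölder's inequality over the three classes gives

$$\mathbb Ee^{-\varepsilon A/3}\le\exp\big(-(1-e^{-\varepsilon})\,\varepsilon(1-\varepsilon)^2W/3\big).$$

Outside an event of probability $\alpha/4$, it follows that

$$\varepsilon(1-\varepsilon)^2W\le(1+\varepsilon)(A+3h).\tag{5}$$

Inequalities (2)–(5) give $\underline W\le W\le\overline W$.

*Validity.* Under $H_0$, the ranking is the output of the random scoring ranker $s_i\equiv-R(i)$. This ranker has $W=0$, so (b) follows from (a).

*Resolution.* Fix $L$, and put $d=d(L)$, $M=\sum M_i$, and $a=\lceil d(e^\varepsilon-1)\rceil$. The number $J$ of held-out individuals is $\mathrm{Bin}(n,\varepsilon)$, and it is independent of the order of arrival.

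Reveal that order from last to first. When $t$ individuals remain, the latest of them is uniform among the $t$. The rule errs on at most $d$ members of their sublist, so a mistake has conditional probability at most $d/t$. Hence

$$\mathbb E[e^{\varepsilon M}\mid J=j]\le\prod_{t=n-j+1}^n\Big(1+\frac at\Big)=\binom{n+a}{j}\Big/\binom nj.$$

Averaging over $J$,

$$\mathbb Ee^{\varepsilon M}\le\sum_{j=0}^n\binom{n+a}{j}\varepsilon^j(1-\varepsilon)^{n-j}\le(1-\varepsilon)^{-a}\le2e^{\rho\varepsilon^2d}.$$

The last step uses $a\le d\varepsilon(1+\varepsilon)+1$ and $-\log(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$. Thus $M\le\rho\varepsilon d+h$ with probability at least $1-\alpha$.

The definition of $\underline W$ gives $Q\le\varepsilon(1+\varepsilon)\underline W+(1+\varepsilon)(M^-+h)+h$. Also, $M^-+M^+=\kappa M$. Substituting into $\overline W$,

$$\overline W\le\rho^2\Big(\underline W+\frac{\kappa M+6h}{\varepsilon}\Big)\le\rho^3\Big(\underline W+\kappa d+\frac{8\ell}{\varepsilon^2}\Big).$$

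The final assertion of the theorem is Lemma 1. □

**Lemma 1 (Reinsertion).** *Every class of dimension $D$ has an insertion rule with $d(L)\le2D$ on all the lists that it reproduces. For a blind class, the rule ignores attributes.*

**Proof.** Fix a set $V$ of profiles of distinct individuals, and let $O$ be the set of orders that the class induces on $V$. For $O'\subseteq O$, let $O'_{-i}$ be the set of orders obtained by deleting $i$. We first show that

$$\sum_{i\in V}\big(|O'|-|O'_{-i}|\big)\le2D|O'|.\tag{6}$$

Encode an order by its comparison bits $x_e$, one for each pair $e$. Multilinear monomials span the real functions on $O'$. On any set $S$ of more than $D$ pairs, some pattern $(c_e)_{e\in S}$ is missing, so $\prod_{e\in S}(x_e+c_e-1)$ vanishes on $O'$. This expresses $\prod_{e\in S}x_e$ through monomials of lower degree. Hence there is a basis of $|O'|$ monomials of degree at most $D$ (cf. [17]).

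The basis monomials that do not involve $i$ are linearly independent functions on $O'_{-i}$. So at least $|O'|-|O'_{-i}|$ basis monomials involve $i$. Each monomial involves at most $2D$ individuals, and summing over $i$ proves (6).

A *fiber in direction $i$* is a maximal set of orders in $O$ that agree after deleting $i$. Build a network with an arc of capacity $|\Phi|-1$ from the source to each fiber $\Phi$, in each direction. Add a unit arc from each fiber to each of its members, and an arc of capacity $2D$ from each order to the sink. Consider a cut with fibers $\mathcal E$ and orders $O'$ on the source side. Its capacity exceeds $\sum_\Phi(|\Phi|-1)$ by

$$2D|O'|-\sum_{\Phi\in\mathcal E}\big(|\Phi\cap O'|-1\big),$$

which is nonnegative by (6). So some integral flow saturates the source. It charges all but one member of each fiber, and charges each order at most $2D$ times.

A list and a new profile determine $V$ and at most one fiber. Insert the profile according to the uncharged member of that fiber, or at the top if there is no fiber. The errors on an order in $O$ are exactly its charges. Sublists of reproduced lists are reproduced, so $d(L)\le2D$. Choosing the flow as a function only of the indices and their set of orders makes the rule blind when the class is. □

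**Lemma 2 (Linear scores).** *For linear scores in $\mathbb R^p$, a rule based on one quadratic program has $d(L)\le2p$ on all reproduced lists.*

**Proof.** Given a list, minimize $\|\theta\|^2$ subject to $\langle\theta,\phi_i-\phi_j\rangle\ge\mathbf 1\{i>j\}$ whenever $i$ precedes $j$. Insert the new profile according to the minimizer $\theta^*$, or at the top if the program is infeasible.

For a reproduced list, the program is feasible by rescaling, and $\theta^*$ reproduces the list. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, $\theta^*$ is a nonnegative combination of at most $p$ active constraint vectors. These involve at most $2p$ individuals. Deleting any other individual leaves $\theta^*$ as the unique minimizer, so that individual is reinserted correctly. □

**Lemma 3 (Disjoint pairs and exceptions).**

*(a) A class that shatters $m$ pairs shatters at least $m/4$ disjoint pairs.*

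*(b) Let $\mathcal G$ have dimension at most $D$. Let $\mathcal G^{(k)}$ consist of the orders that agree with a member of $\mathcal G$ after removing at most $k$ individuals. Then $\mathcal G^{(k)}$ has dimension at most $24(D+k)$.*

**Proof.** (a) Shattered pairs form a forest, since an order cannot orient a cycle cyclically. Root each tree, and split the edges by the parity of the parent's depth. One part has at least $m/2$ edges and is a disjoint union of stars. In each star, pair up the leaves, and pair any leftover leaf with the center. Two leaves can be put in either order by placing the center between them. These choices are independent, so we obtain at least $m/4$ disjoint shattered pairs.

(b) Suppose that $\mathcal G^{(k)}$ shatters $m$ disjoint pairs. Every pattern on them is within Hamming distance $k$ of a pattern of $\mathcal G$. By the Sauer–Shelah lemma, $\mathcal G$ has at most $\binom m{\le D}$ patterns. Since $\binom m{\le j}\le4^j(5/4)^m$,

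$$2^m\le\binom m{\le D}\binom m{\le k}\le4^{D+k}(25/16)^m.$$

Thus $m\le6(D+k)$, and (a) completes the proof. □
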